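# Sharp Mistake Bounds for Model-Free Predictive Regulation of a Class of Full-Form Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—The analysis of full-form model-free adaptive predictive control (MFAPC) aims at geometric convergence to a constant set-point. We determine how much better any controller can do, measured by the worst-case number of steps at which the error exceeds ε. The plant is noise-free, has known pseudo orders $L_y,L_u$ and a known delay, and satisfies a control-direction and a small-gain condition. For analytic plants with $2\le L_u\le L_y+1$, the optimal number has order $(\log(1/\varepsilon))^{1-1/L_u}$. A predictive controller attains this order. Conversely, every deterministic controller has an error of at least $\exp(-Ck^{L_u/(L_u-1)})$ at every step $k$ on some such plant. If the gradient is only Lipschitz and $L_u\ge2$, the optimal order is $\log(1/\varepsilon)$, so geometric convergence cannot be improved. If $L_u=1$, it is $\log\log(1/\varepsilon)$ in both classes.

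*Index Terms*—full-form dynamic linearization, model-free adaptive predictive control, lower bounds, mistake bounds, zero dynamics.

## I. INTRODUCTION

Many controllers must work without the equations of the plant. Self-tuning control estimates a parametric model online. Model-free adaptive control (MFAC) [2], [3] uses an incremental relation instead, whose coefficients form the pseudo-gradient (PG) and are estimated from I/O data. Its full-form dynamic linearization (FFDL) involves $L_y$ outputs and $L_u$ inputs.

Zhang [1] combined the FFDL model with multi-step prediction, in order to handle delay and improve tracking. Theorem 2 of [1] asserts convergence to a constant set-point for a large input weight λ. The argument given there is a contraction estimate, which leads to a geometric error bound. The same author later questioned large-λ analyses [4], and we do not use that theorem. We ask how much faster the error could decay if the horizon, the estimator and the control law were all chosen freely.

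The known limits of feedback for unknown nonlinear plants mainly concern whether stabilization is possible [5]–[7]. For linear plants, exponential stability of adaptive control is proved in [8], and a minimax peak is computed in [9]. The closest work to ours is that of Ho et al. [10], who control with models consistent with the data and count the mistakes. Their bounds are for a fixed objective and involve the diameter or packing number of the model set. For static plants, the speed limit comes from root-finding, where the optimal order of convergence is two [11]. To our knowledge, the optimal dependence on the tolerance has not been determined for nonparametric plants with internal dynamics.

This paper makes three contributions, all under the assumptions of Section II.

1) We construct plants on which no controller converges faster than $\exp(-Ck^{1+1/\ell})$, where $\ell=\min\{L_y,L_u-1\}\ge1$. They are analytic, open-loop stable, minimum phase and close to linear. If analyticity is weakened to $C^\infty$, no prescribed rate faster than every geometric one can be guaranteed.

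2) We give a predictive controller whose number of mistakes on analytic plants matches this bound when $2\le L_u\le L_y+1$. This includes the usual choice $L_y=L_u\ge2$. The exponent depends neither on the delay nor, in this range, on $L_y$.

3) We show that doubly exponential convergence can be guaranteed if and only if $L_u=1$.

The exponent has a simple origin. When the output is near the set-point, the $m=L_u-1$ stored inputs still move, so the controller keeps meeting new values of the nonlinearity. After $T$ steps, accuracy $e^{-\Lambda}$ requires about $(\Lambda/T)^m$ Taylor coefficients, and each coefficient costs a bounded number of mistakes. The two costs balance at $T=\Lambda^{m/(m+1)}$.

Several tools are borrowed. The compactness argument adapts the nearest-neighbor idea of [5]. The counting lemma is an eluder-type bound [12], proved by a determinant estimate in the manner of [13]. The exponent $1+1/m$ is familiar from determinants of holomorphic transfer operators in dimension $m$ [14]. The lower bound for $L_u=1$ adapts the argument of [11].

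Section II specifies the plants and the predictor. Section III gives the controller and the bounds, Section IV gives examples, and Section V lists what remains open. The proofs are collected in the Appendix.

## II. FULL-FORM SYSTEMS AND PREDICTIVE MODELS

### A. System Model

Put $n=L_y\ge1$, $m=L_u-1\ge0$ and $s=n+m+1$, and let $d\ge0$ be the delay. For $k\ge0$ the plant is

$$y(k+1)=f(H(k)),\qquad H(k)=[y(k),\dots,y(k-n+1),\,u(k-d),\dots,u(k-d-m)]^T. \tag{1}$$

The initial data $y(0),\dots,y(1-n)$ and $u(-1),\dots,u(-d-m)$ lie in $[-R,R]$, with $R>0$. The set-point is normalized to $0$, so $e(k)=-y(k)$.

We write the argument of $f$ as $x=(Y,v,U)\in\mathbb R^n\times\mathbb R\times\mathbb R^m$. The symbol $\|\cdot\|$ is the maximum norm, and $\Sigma(\sigma)$ is the complex strip $\|\operatorname{Im}x\|<\sigma$ in the appropriate dimension. Fix positive constants $a_y,a_u,\beta,b,\sigma$.

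*Assumption 1:* $|f(0)|\le b$, $\|\nabla f\|_1\le b$, and $\|\nabla f(x)-\nabla f(x')\|_1\le b\|x-x'\|$ on $\mathbb R^s$.

*Assumption 2:* On $\mathbb R^s$,

$$\partial_vf\ge\beta,\qquad \|\nabla_Yf\|_1\le a_y,\qquad \|\nabla_Uf\|_1\le a_u, \tag{2}$$

where

$$a_y<1,\qquad a_u+\frac{a_yb}{1-a_y}<\beta<b. \tag{3}$$

*Assumption 3:* $f$ extends holomorphically to $\Sigma(\sigma)$, and $\|\nabla f\|_1\le b$ there.

Let $\mathcal S$ be the class given by Assumptions 1 and 2, and let $\mathcal A\subset\mathcal S$ be the subclass that also satisfies Assumption 3. Since $u\mapsto f(0,u,u\mathbf 1)$ has derivative at least $\beta-a_u>0$, it has a unique zero $u^*$. We put $H^*=(0,u^*,u^*\mathbf 1)$.

*Remark 1:* For $d=0$, every plant in $\mathcal S$ satisfies Assumptions 1 and 2 of [1]. The small-gain condition (3) keeps the signals bounded. Some such restriction is to be expected in view of [5], [6]. The gain ratio $b/\beta$ can be arbitrarily large if $a_y$ is small.

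A controller is any rule that selects $u(k)$ from the initial data and $y(1),\dots,y(k)$. It may know the orders, the delay and the constants above. It is deterministic unless stated otherwise. Following [10], we count its mistakes:

$$M(\varepsilon)=\#\{k\ge1:\ |e(k)|>\varepsilon\}. \tag{4}$$

For a class $\mathcal F$, let $M^*(\varepsilon;\mathcal F)$ be the infimum over controllers of the supremum of $M(\varepsilon)$ over $f\in\mathcal F$ and the initial data.

The letters $C,c>0$, $\rho\in(0,1)$ and $\nu>1$ denote constants that depend only on $n,m,d,a_y,a_u,\beta,b,\sigma,R$. The values of $C$ and $c$ may change from line to line.

### B. Predictive System Model

Let $\mathcal F$ be $\mathcal S$ or $\mathcal A$. At time $k$, select any $\hat f_k\in\mathcal F$ such that

$$\hat f_k(H(j))=y(j+1),\qquad 0\le j<k. \tag{5}$$

Such a model exists because $f$ is one. Predict

$$\hat y(k+i+1|k)=\hat f_k(\hat H(k+i|k)),\qquad 0\le i\le d, \tag{6}$$

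where $\hat H(k+i|k)$ is $H(k+i)$ with the outputs after time $k$ replaced by their predictions. For $k\ge1$, this is an FFDL predictor:

$$\Delta\hat y(k+i+1|k)=\hat\phi_L^T(k+i)\,\Delta\hat H(k+i|k). \tag{7}$$

Here $\hat\phi_L(k+i)$ is the mean of $\nabla\hat f_k$ over the segment between the two successive regressors.

## III. PREDICTIVE CONTROL DESIGN AND CONVERGENCE LIMITS

### A. Design of the Controller

The input $u(k)$ enters only the last prediction in (6), with slope at least β. We choose the unique value for which

$$\hat y(k+d+1|k)=0. \tag{8}$$

*Remark 2:* This input minimizes the cost function of [1] with $N=d+1$, $N_u=1$ and $\lambda=0$. The PG forecast differs from that of [1], since it comes from a model that agrees with all past data. Condition (5) is an infinite-dimensional convex feasibility problem, and we make no claim about its computational cost.

### B. Upper Bounds

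Put $g_k=f-\hat f_k$. This function vanishes at $H(0),\dots,H(k-1)$. Define

$$E(j)=\max\{|g_k(H(j))|:\ \max(0,j-d)\le k\le j\}. \tag{9}$$

*Lemma 1:* Under (5)–(8), all inputs and outputs are bounded by $C$. For $k\ge0$ and $0\le i\le d$,

$$|y(k+i+1)-\hat y(k+i+1|k)|\le\sum_{j=k}^{k+i}|g_k(H(j))|. \tag{10}$$

In particular, $|y(t+1)|\le\sum_{j=t-d}^tE(j)$ for $t\ge d$.

*Lemma 2:* Let $\mathcal T$ be a set of times, and let $\mathcal P$ be a space of sequences on $\mathcal T$ of dimension at most $D$. Consider each $g_k$ that occurs in (9) for some $j\in\mathcal T$. Suppose that the sequence $(g_k(H(t)))_{t\in\mathcal T}$ is bounded by $B$ and lies uniformly within $\varepsilon'$ of an element of $\mathcal P$. If $4D^2B\varepsilon'\le\varepsilon^2$, then fewer than $2D(d+1)$ times $j\in\mathcal T$ have $E(j)>\varepsilon$.

*Theorem 1:* Let $f\in\mathcal F$, where $\mathcal F$ is $\mathcal S$ or $\mathcal A$. For all admissible initial data and every selection in (5), the controller (5)–(8) has the following properties.

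1) $|e(k)|+|u(k)-u^*|\le C\rho^k$ for all $k\ge0$.

2) If $L_u=1$, then $|e(k)|\le C\exp(-c\nu^k)$ for all $k\ge0$.

3) If $\mathcal F=\mathcal A$ and $L_u\ge2$, then $M(\varepsilon)\le C(\log(1/\varepsilon))^{1-1/L_u}$ for $0<\varepsilon\le1/2$.

Part 3) says that, for large $k$, the $k$-th largest error of the whole run is at most $\exp(-ck^{L_u/(L_u-1)})$.

### C. Lower Bounds

The next lemma hides an almost arbitrary transient inside a full-form plant. Put $\gamma=(\beta+b)/2$.

*Lemma 3:* Let $1\le\ell\le\min\{n,m\}$, and let $z_1,\dots,z_\ell$ be distinct, sufficiently small positive numbers. Put $\zeta_j=(z_1^j,\dots,z_\ell^j)$. There are $\delta,\sigma_1>0$ with the following property.

Let ψ be holomorphic on $\Sigma(\sigma_1)\subset\mathbb C^\ell$, real on $\mathbb R^\ell$, bounded by δ, and zero at $\zeta_1,\dots,\zeta_\ell$. Then there is $f\in\mathcal A$ such that, from admissible initial data independent of ψ, every input sequence gives

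$$y(k)=\gamma u(k-d-1)+\sum_{i=1}^\ell z_i^{k+\ell}+\psi(\zeta_{k+\ell}),\qquad k\ge1. \tag{11}$$

For $\ell=1$, the same conclusion holds with $f\in\mathcal S$ if $\psi\in C^2(\mathbb R)$, $\psi(\zeta_1)=0$ and $|\psi|,|\psi'|,|\psi''|\le\delta$. In this case $f$ is $C^\infty$ whenever ψ is.

*Theorem 2:* For every controller, each of the following statements holds for suitable admissible initial data.

1) If $L_u\ge2$ and $\ell=\min\{L_y,L_u-1\}$, some $f\in\mathcal A$ gives $|e(k)|\ge\exp(-Ck^{1+1/\ell})$ for all $k\ge1$.

2) If $L_u\ge2$, some $f\in\mathcal S$ gives $|e(k)|\ge e^{-Ck}$ for all $k\ge1$. Moreover, for any positive sequence with $\varepsilon_k^{1/k}\to0$, some $C^\infty$ plant in $\mathcal S$ gives $|e(k)|\ge\varepsilon_k$ for all large $k$.

3) For every $L_u$, some $f\in\mathcal A$ gives $|e(k)|\ge\exp(-C2^k)$ for all $k\ge1$.

For a measurable randomized controller, some $f\in\mathcal A$ satisfies the inequality in 1) almost surely for all large $k$.

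Counting the steps at which these lower bounds exceed ε, and comparing with Theorem 1, gives the optimal orders.

*Corollary 1:* As $\varepsilon\to0$, the quantity $M^*(\varepsilon;\mathcal F)$ has the order shown in Table I, up to constant factors.

TABLE I. Optimal Number of Mistakes

| Class | Pseudo orders | Order of $M^*$ |
|---|---|---|
| $\mathcal S$ or $\mathcal A$ | $L_u=1$ | $\log\log(1/\varepsilon)$ |
| $\mathcal A$ | $2\le L_u\le L_y+1$ | $(\log(1/\varepsilon))^{1-1/L_u}$ |
| $\mathcal S$ | $L_u\ge2$ | $\log(1/\varepsilon)$ |

*Remark 3:* Theorem 2 covers MFAPC with any horizons, weights, step factors and PG estimator. Under the differentiability assumed in [1], a geometric bound is therefore the best type of guarantee available when $L_u\ge2$.

## IV. EXAMPLES

*Example 1:* Take $L_y=1$ and $L_u=2$. The plants of Lemma 3 are then

$$y(k+1)=\gamma u(k-d)+F\big(y(k)-\gamma u(k-d-1)\big),$$

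where $F(w)$ is close to $zw$. The quantity $w(k)=y(k)-\gamma u(k-d-1)$ obeys $w(k+1)=F(w(k))$ for every input. The tracking error is thus exactly the error made in predicting this autonomous transient.

In the proof of Theorem 2 one may take

$$P_K(\zeta)=\prod_{j=0}^{K-1}\frac{\zeta-z^j}{z^K-z^j}.$$

The denominator has modulus at least $z^{K(K-1)/2}\prod_{i\ge1}(1-z^i)$, and the numerator has modulus at most $K!\,e^{|\zeta|+1}$. For each fixed small $z>0$, every controller therefore has

$$|e(k)|\ge z^{k^2/2}e^{-O(k\log(k+1))}$$

on some analytic plant of this form.

*Example 2:* The PID form in [1] corresponds to $(L_y,L_u)=(2,1)$. For these orders, the optimal number of mistakes on $\mathcal A$ has order $\log\log(1/\varepsilon)$. One more input lag raises it to $\sqrt{\log(1/\varepsilon)}$, and a second raises it to $(\log(1/\varepsilon))^{2/3}$. Adding output lags or a known delay changes only the constants.

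## V. CONCLUSION

For the noise-free classes studied here, the optimal number of mistakes is governed by the smoothness of the plant and the number of stored inputs. The geometric rate sought in [1] is of the optimal type for Lipschitz gradients and $L_u\ge2$. For analytic plants with $2\le L_u\le L_y+1$, the number of mistakes can be reduced to order $(\log(1/\varepsilon))^{1-1/L_u}$ and no further.

Three questions remain open. First, our bounds for $\mathcal A$ do not match when $L_u>L_y+1$. Second, Theorem 1, part 3), counts the mistakes but does not locate them; for the time of the last mistake we prove only $O(\log(1/\varepsilon))$. Third, the plants of Lemma 3 contain modes that the input cannot move. The assumptions of [1] allow such modes, but a class that excludes them may admit faster regulation.

## APPENDIX

### A. Proof of Lemma 1

By (3), we can choose $\bar u\ge R$ so large that $\bar y=b(1+\bar u)/(1-a_y)$ satisfies $\bar y\ge R$ and $b+a_y\bar y+a_u\bar u\le\beta\bar u$.

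Suppose that the outputs in a regressor are bounded by $\bar y$ and its inputs by $\bar u$. Every function in $\mathcal S$ maps it to a value of modulus at most $b+a_y\bar y+b\bar u=\bar y$. This covers the true outputs and the first $d$ predictions, which do not involve $u(k)$.

Writing $\hat H(k+d|k)=(\hat Y,u(k),U)$, we obtain from (8)

$$\beta|u(k)|\le|\hat f_k(\hat Y,0,U)|\le b+a_y\bar y+a_u\bar u\le\beta\bar u.$$

Boundedness follows by induction on $k$.

The left side of (10) is at most

$$|g_k(H(k+i))|+a_y\|H(k+i)-\hat H(k+i|k)\|,$$

since the two regressors differ only in their outputs. As $a_y<1$, induction on $i$ proves (10). Taking $i=d$ and using (8) gives the last assertion. ∎

### B. Proof of Lemma 2

Suppose that the conclusion fails. Then there are times $j_1<\dots<j_{2D}$ in $\mathcal T$, congruent modulo $d+1$, with $E(j_i)>\varepsilon$. Let $k_i$ attain the maximum in (9) for $j_i$.

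For $l<i$ we have $j_l\le j_i-d-1<k_i$. Hence the matrix $[g_{k_i}(H(j_l))]_{i,l}$ is triangular, and its determinant exceeds $\varepsilon^{2D}$ in modulus.

This matrix is also the sum of a matrix of rank at most $D$ and a matrix with entries bounded by $\varepsilon'$. Its $D$ smallest singular values are therefore at most $2D\varepsilon'$, and the others are at most $2DB$. Thus $\varepsilon^{2D}<(4D^2B\varepsilon')^D$, a contradiction. ∎

### C. Proof of Theorem 1, Part 1)

Put $\tilde u=u-u^*$ and

$$h(t)=\|H(t)-H^*\|,\qquad \bar h(t)=\max_{t-d-1\le j<t}h(j).$$

The mean value formula gives $|y(t+1)|\le bh(t)$ and

$$\beta|\tilde u(t-d)|\le|y(t+1)|+a_y\max_{0\le i<n}|y(t-i)|+a_u\max_{1\le i\le m}|\tilde u(t-d-i)|. \tag{12}$$

The last term is absent when $m=0$.

*Step 1: Growth is bounded.* Let $k\ge1$ and $t=k+d$. Every entry of $H(t)-H^*$ other than $\tilde u(k)$ is either $y(t)$ or an entry of $H(t-1)-H^*$. These entries are bounded by $C\bar h(t)$.

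Since $g_k(H(k-1))=0$, we have $|g_k(H(j))|\le4b\bar h(t)$ for $k\le j<t$. By (10), $\hat H(t|k)$ and $H(k-1)$ therefore differ by at most $C\bar h(t)$ in every entry except $v$.

The values of $\hat f_k$ at these two points are $0$ and $y(k)$, and $|y(k)|\le b\bar h(t)$. Hence $\beta|u(k)-u(k-d-1)|\le C\bar h(t)$. It follows that

$$h(t)\le C\bar h(t),\qquad t\ge d+1. \tag{13}$$

*Step 2: The error is relatively small at all but boundedly many times.* For $j\ge1$ with $\Delta H(j)=H(j)-H(j-1)\ne0$, put

$$X_j=\big(H(j-1),\,H(j),\,\Delta H(j)/\|\Delta H(j)\|\big).$$

By Lemma 1, these points lie in a fixed bounded set. The function

$$\Gamma_k(x,x',w)=\int_0^1\nabla g_k(x+r(x'-x))^Tw\,dr$$

is $4b$-Lipschitz on $\|w\|\le1$, and

$$g_k(H(j))-g_k(H(j-1))=\|\Delta H(j)\|\,\Gamma_k(X_j).$$

In particular, $\Gamma_k(X_j)=0$ for $j<k$.

Fix $\tau>0$. Call $j$ *new* if $X_j$ is defined and is farther than τ from every defined $X_i$ with $i\le j-d-1$. New times in one residue class modulo $d+1$ give τ-separated points. The number of new times is therefore bounded in terms of τ and the class constants.

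Call $t\ge d+1$ *exceptional* if one of $t-d,\dots,t$ is new. If $t=k+d$ is not exceptional, then

$$|g_k(H(j))-g_k(H(j-1))|\le4b\tau\|\Delta H(j)\|,\qquad k\le j\le t.$$

We sum these inequalities, starting from $g_k(H(k-1))=0$, and use (8), (10) and (13). This gives

$$|y(t+1)|\le C\tau\bar h(t), \tag{14}$$

with $C$ independent of τ.

*Step 3: Contraction.* Put $p=n+m+d$. Choose $q\ge1$ and $\theta<1$ such that $a_u+a_y/q<\theta\beta$. For $t\ge p+1$ define

$$V(t)=\max_{0\le i\le p}\max\{q|y(t-i)|,\ |\tilde u(t-d-1-i)|\}.$$

Then $\bar h(t)\le V(t)$ and $h(t)\le V(t+1)$. By (13), $V(t+1)\le CV(t)$ at every time.

Now fix τ sufficiently small. At a nonexceptional time, (12) and (14) show that the two new entries of $V(t+1)$ are at most $\theta V(t)$. Thus $V$ does not increase at such a time, and it contracts by θ over any $p+1$ consecutive nonexceptional times.

The number of exceptional times is at most $C$. Consequently,

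$$V(t')\le C\rho^{t'-t}V(t),\qquad t'\ge t\ge p+1. \tag{15}$$

Lemma 1 gives $V(p+1)\le C$, which proves part 1). ∎

### D. Proof of Theorem 1, Part 2)

Let $m=0$, and suppose that $V(t)\le\delta$ with $0<\delta<1$. By (15), $h(j)\le C\delta$ for all $j\ge t$.

Apply Lemma 2 to $\mathcal T=\{j\ge t+d+1\}$, with $\mathcal P$ consisting of the affine functions of $H(j)$. Every relevant $g_k$ vanishes at $H(t)$, so we may take $B=C\delta$. Taylor's formula at $H^*$ gives $\varepsilon'=C\delta^2$. Hence $E(j)\le C\delta^{3/2}$ for all but boundedly many $j\in\mathcal T$.

By Lemma 1, all but boundedly many outputs after time $t$ are at most $C\delta^{3/2}$. Within a bounded number of steps there is therefore a run of $p+n+1$ consecutive such outputs. At the end $t'$ of this run, (12) with $m=0$ gives $V(t')\le C\delta^{3/2}$.

If δ is below a fixed constant, this is at most $\delta^{5/4}$. Part 1) brings $V$ below that constant in bounded time. Iterating, and using (15) between iterations, proves part 2). ∎

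### E. Proof of Theorem 1, Part 3)

*Step 1: Coordinates.* Define

$$\eta(t)=(y(t+1),\dots,y(t-n+1))\in\mathbb R^{n+1},$$

$$\omega(t)=(\tilde u(t-d-1),\dots,\tilde u(t-d-m))\in\mathbb R^m.$$

The map $x\mapsto(f(x),Y,U-u^*\mathbf 1)$ sends $H(t)$ to $(\eta(t),\omega(t))$ and $H^*$ to $0$.

Its Jacobian at $H^*$ has a uniformly bounded inverse, because $\partial_vf\ge\beta$. Its second derivatives are uniformly bounded near $H^*$ by Cauchy's estimate. It therefore has a holomorphic local inverse χ on a polydisc of radius $r_0$, with values in $\Sigma(\sigma)$ near $H^*$. The radius $r_0$ depends only on the class constants.

By part 1), $H(t)=\chi(\eta(t),\omega(t))$ for all $t\ge C$. The functions $g_k\circ\chi$ are bounded by a common constant $B$. Their Taylor coefficients of $\eta^\alpha\omega^{\alpha'}$ are thus at most $Br_0^{-|\alpha|-|\alpha'|}$ in modulus.

*Step 2: Counting.* Put

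$$\vartheta=\frac m{m+1},\qquad \Lambda=\log(1/\varepsilon),\qquad T=\lceil\Lambda^\vartheta\rceil.$$

Fix $\kappa\in(0,1)$ such that $(d+1)(n+1)\kappa^\vartheta\le1/2$, and let

$$\mathcal T=\{t\ge T:\ \|\eta(t)\|\le\varepsilon^\kappa\}.$$

For sufficiently small ε and $t\in\mathcal T$, part 1) gives

$$\|\eta(t)\|/r_0\le\tfrac12\varepsilon^{\kappa/2},\qquad \|\omega(t)\|/r_0\le\tfrac12\rho^{T/2}.$$

In the Taylor series of $g_k\circ\chi$, keep only the terms with

$$|\alpha|<8/\kappa\qquad\text{and}\qquad|\alpha'|<\frac{8\Lambda}{T\log(1/\rho)}.$$

Each discarded term is at most $B2^{-|\alpha|-|\alpha'|}\varepsilon^4$ on $\mathcal T$. The total error is therefore at most $\varepsilon'=2^sB\varepsilon^4$. The number of retained monomials is

$$D\le C(1+\Lambda/T)^m\le C\Lambda^\vartheta.$$

For small ε we have $4D^2B\varepsilon'\le(\varepsilon/(d+1))^2$. By Lemma 2, fewer than $2D(d+1)$ times in $\mathcal T$ have $E(t)>\varepsilon/(d+1)$.

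*Step 3: Recursion.* At most $T+(n+1)M(\varepsilon^\kappa)$ nonnegative times lie outside $\mathcal T$. By Lemma 1, a mistake at time $t+1\ge d+1$ requires $E(j)>\varepsilon/(d+1)$ for some $j\in[t-d,t]$. Each such $j$ accounts for at most $d+1$ mistakes. Hence, for all Λ above a fixed $\Lambda_0$,

$$M(e^{-\Lambda})\le(d+1)(n+1)M(e^{-\kappa\Lambda})+C\Lambda^\vartheta.$$

With $\Phi(\Lambda)=M(e^{-\Lambda})/\Lambda^\vartheta$, this becomes

$$\Phi(\Lambda)\le\tfrac12\Phi(\kappa\Lambda)+C.$$

Part 1) bounds Φ uniformly on every compact subinterval of $(0,\infty)$. Iterating until the argument falls in $[\kappa\Lambda_0,\Lambda_0]$ gives $\Phi\le C$ on $[\log2,\infty)$. Since $\vartheta=1-1/L_u$, part 3) follows. ∎

### F. Proof of Lemma 3

Put $Z=\operatorname{diag}(z_1,\dots,z_\ell)$ and

$$W(\zeta)=\mathbf 1^T\zeta+\psi(\zeta),\qquad \Theta(\zeta)=\big(W(Z^{\ell-1}\zeta),\dots,W(Z\zeta),W(\zeta)\big).$$

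When $\psi=0$, we have $\Theta(\zeta)=A\zeta$ with an invertible real Vandermonde matrix $A$. Let

$$\sigma'=(1+\gamma)\sigma+1,\qquad \sigma_1=\|A^{-1}\|\sigma'+2.$$

By Cauchy's estimate, the map $\zeta\mapsto\zeta-A^{-1}\Theta(\zeta)$ has supremum and Lipschitz constant $O(\delta)$ on the convex set $\Sigma(\sigma_1-1)$. For small δ, the map Θ is therefore injective there.

For $x\in\Sigma(\sigma')$, the iteration $\zeta\mapsto A^{-1}x+\zeta-A^{-1}\Theta(\zeta)$ is a contraction of the closed unit ball about $A^{-1}x$. It converges uniformly in $x$. Thus $\Theta^{-1}$ is holomorphic on $\Sigma(\sigma')$, real at real points, and within $O(\delta)$ of $A^{-1}x$.

Define

$$F(x)=W(Z^\ell\Theta^{-1}(x)),\qquad F_0(x)=\mathbf 1^TZ^\ell A^{-1}x.$$

Then $F-F_0=O(\delta)$ on $\Sigma(\sigma')$. Its first two derivatives are $O(\delta)$ on $\Sigma(\sigma'-1)$.

The coefficients of $F_0$ are those of the polynomial $z^\ell-\prod_i(z-z_i)$. Their absolute sum is $\prod_i(1+z_i)-1$, which is small when the $z_i$ are small. Choosing first the $z_i$ and then δ small enough, we find that

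$$f(Y,v,U)=\gamma v+F(Y_1-\gamma U_1,\dots,Y_\ell-\gamma U_\ell)$$

satisfies Assumptions 1–3.

Put $w(k)=W(\zeta_{k+\ell})$ for $k\ge1-\ell$. For $k\ge0$ we have $(w(k),\dots,w(k-\ell+1))=\Theta(\zeta_{k+1})$, and so

$$w(k+1)=F(w(k),\dots,w(k-\ell+1)).$$

Take $y(k)=w(k)=\sum_iz_i^{k+\ell}$ for $1-\ell\le k\le0$, and take all other initial data to be zero. These data are independent of ψ, and they lie in $[-R,R]$ for small $z_i$. The sequence $y(k)-\gamma u(k-d-1)$ has the same initial values and the same recursion as $w(k)$. This proves (11).

In the $C^2$ case with $\ell=1$, the map $W=\mathrm{id}+\psi$ is a diffeomorphism of $\mathbb R$. The function $F(x)=W(z_1W^{-1}(x))$ satisfies $F(0)=O(\delta)$, $F'=z_1+O(\delta)$ and $F''=O(\delta)$. It is $C^\infty$ if ψ is. The rest of the proof is unchanged. ∎

### G. Proof of Theorem 2

*Part 1).* Take $z_i=1/p_i$, where $p_1,\dots,p_\ell$ are distinct large primes, and put $Q=p_1\cdots p_\ell$.

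For $K\ge\ell+1$, let $L=\lfloor K^{1/\ell}\rfloor$. Since $(L+1)^\ell\ge K+1$, we can choose distinct multi-indices $\alpha_0,\dots,\alpha_K\in\{0,\dots,L\}^\ell$. By unique factorization, the numbers $\mu_i=z^{\alpha_i}$ are distinct. They are integer multiples of $Q^{-L}$, so $|\mu_i-\mu_l|\ge Q^{-L}$ for $i\ne l$.

Define

$$P_K(\zeta)=\sum_{i=0}^K\frac{\zeta^{\alpha_i}}{\prod_{l\ne i}(\mu_i-\mu_l)},\qquad \psi_K(\zeta)=e^{\zeta_K^T\zeta_K-\zeta^T\zeta}P_K(\zeta).$$

The value $P_K(\zeta_j)$ is the divided difference of $t\mapsto t^j$ at $\mu_0,\dots,\mu_K$. Hence

$$\psi_K(\zeta_j)=0\quad(0\le j<K),\qquad \psi_K(\zeta_K)=1. \tag{16}$$

The coefficients of $P_K$ are at most $Q^{LK}$ in modulus. The inequality $t^r\le r!\,e^t$ for $t\ge0$ gives $|\zeta^{\alpha_i}e^{-\zeta^T\zeta}|\le C(L!)^\ell$ on $\Sigma(\sigma_1)$. Therefore

$$B_K:=\sup_{\Sigma(\sigma_1)}|\psi_K|\le C(K+1)Q^{LK}(L!)^\ell\le\exp(CK^{1+1/\ell}).$$

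Put $\delta_k=\delta2^{-k}/B_{k+\ell}$, so that $\delta_k\ge\exp(-Ck^{1+1/\ell})$ for $k\ge1$. For any numbers $\xi_k\in[-1,1]$, Lemma 3 applies to

$$\psi=\sum_{k\ge1}\xi_k\delta_k\psi_{k+\ell}. \tag{17}$$

By (11), (16) and causality, induction on $k$ gives

$$y(k)=S_k(\xi_1,\dots,\xi_{k-1})+\xi_k\delta_k, \tag{18}$$

where the function $S_k$ is determined by the controller. Choose successively $\xi_k=1$ if $S_k\ge0$, and $\xi_k=-1$ otherwise. The resulting single plant gives $|y(k)|\ge\delta_k$ for every $k\ge1$.

For a randomized controller, draw the $\xi_k$ uniformly from $[-1,1]$, independently of each other and of the controller's randomness. By (18), the event $|y(k)|<\delta_k/k^2$ has probability at most $1/k^2$. By the Borel–Cantelli lemma, only finitely many of these events occur, almost surely. Fubini's theorem gives a fixed sequence ξ for which this remains true. The factor $k^{-2}$ is absorbed into $C$.

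*Part 2).* Take $\ell=1$ and a small $z=z_1<1/3$. Let φ be a $C^\infty$ function supported in $(-1/2,1/2)$ with $\varphi(0)=1$, and put

$$\psi_K(\zeta)=\varphi(z^{-K}\zeta-1).$$

Then (16) holds, and the $r$-th derivative of $\psi_K$ is $O_r(z^{-rK})$.

Take $\delta_k=\delta'z^{3k}$ with $\delta'$ small. The series (17) satisfies the $C^2$ hypothesis of Lemma 3. The same choice of signs gives $|y(k)|\ge\delta'z^{3k}$ for all $k\ge1$.

For the second assertion, take $\delta_k=\min\{\delta'z^{3k},\varepsilon_k\}$. Then $\delta_k=\varepsilon_k$ for large $k$, and $\sum_k\delta_kz^{-rk}<\infty$ for every $r$. Hence ψ, and with it $f$, is $C^\infty$.

*Part 3).* We use zero initial data and static plants $y(k+1)=f(v_k)$, where $v_k=u(k-d)$. Choose $c_0\in(0,1]$ such that

$$|\tanh(\pi t/(8\sigma))|\ge c_0\varepsilon\qquad\text{for all real }t\text{ with }|t|\ge\varepsilon/(2b),\quad 0<\varepsilon\le1.$$

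For a small $\delta\in(0,1)$, define

$$\varepsilon_k=\delta2^{-k-1}\prod_{j<k}(c_0\varepsilon_j),\qquad k\ge0.$$

Then $\varepsilon_k\le\varepsilon_j/2$ for $j<k$. Also $\log(1/\varepsilon_k)\le C(k+1)+\sum_{j<k}\log(1/\varepsilon_j)$, which gives $\log(1/\varepsilon_k)\le C2^k$.

Start from $f_0(v)=\gamma v$. Suppose that $|f_k(v_j)|\ge\varepsilon_j$ for all $j<k$. These outputs determine $v_k$. If $|f_k(v_k)|\ge\varepsilon_k$, put $f_{k+1}=f_k$. Otherwise $|v_k-v_j|\ge\varepsilon_j/(2b)$ for all $j<k$, because $f_k$ is $b$-Lipschitz. In that case put

$$f_{k+1}(v)=f_k(v)+\delta2^{-k}\prod_{j<k}\tanh\frac{\pi(v-v_j)}{8\sigma}.$$

The added term vanishes at the earlier inputs and has modulus at least $2\varepsilon_k$ at $v_k$. Hence $|f_{k+1}(v_j)|\ge\varepsilon_j$ for all $j\le k$.

Each hyperbolic tangent is bounded by $1$ on $\Sigma(2\sigma)$. By Cauchy's estimate, all the $f_k$ and their limit belong to $\mathcal A$ when δ is small. The limit plant gives $|y(k+1)|\ge\varepsilon_k$ for every $k\ge0$. ∎
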